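# A SHORT CONVERGENCE PROOF FOR THE PROJECTION-BASED SPLITTING METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the global convergence theorem of He and Xu for their *projection-based splitting method* for structured variational inequalities. The proof uses one completion of a square, one three-term identity and one convergent subsequence, and it needs no lower bound on the step size. The problem is finite-dimensional and is assumed to have a primal-dual solution, and the proximal parameters are fixed. The mappings need only be continuous and monotone, the original condition on the parameters may be weakened, and both correction steps are covered. For Lipschitz mappings, the result extends to backtracking that only increases the parameters. An example shows that it fails for the first correction step if the parameters vary freely.

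2010 *Mathematics Subject Classification.* 65K05, 90C25, 90C33.

*Key words and phrases.* Projection-based splitting method, structured variational inequality, Fejér monotonicity, prediction-correction method.

## 1. Introduction

For $i=1,\dots,m$, let $\mathcal X_i\subset\mathbb R^{n_i}$ be a nonempty closed convex set, let $f_i:\mathbb R^{n_i}\to\mathbb R^{n_i}$, and let $A_i\in\mathbb R^{l\times n_i}$. Put $n:=\sum_i n_i$ and

$$\mathcal X:=\prod_{i=1}^m\mathcal X_i,\qquad F(x):=(f_1(x_1),\dots,f_m(x_m)),\qquad Ax:=\sum_{i=1}^mA_ix_i .$$

Given $b\in\mathbb R^l$, the *structured variational inequality* asks for a point $x^*\in\Omega:=\{x\in\mathcal X\mid Ax=b\}$ with

$$\langle x-x^*,F(x^*)\rangle\ge0,\quad\forall x\in\Omega. \tag{1.1}$$

Its primal-dual form, denoted by SVI, asks for $u^*=(x^*,\lambda^*)\in\mathcal X\times\mathbb R^l$ with

$$Ax^*=b\qquad\text{and}\qquad\langle y-x^*,\,F(x^*)-A^\top\lambda^*\rangle\ge0,\quad\forall y\in\mathcal X. \tag{1.2}$$

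This is problem (1.2) of [10], with the primal and dual components written separately.

For two blocks, the standard solver is the alternating direction method of multipliers [6]. It requires the solution of subproblems, and its direct extension to three blocks may diverge [2]. Prediction-correction methods such as [9] replace the subproblems by projections. In this spirit, He and Xu [10] introduced the *projection-based splitting method* (**ProjSM**) for any number of blocks. Its predictor updates the multiplier twice, as in Chen and Teboulle [3], and its corrector is of the projection and contraction type [8, 14].

The main result of [10], Theorem 4.6, states that ProjSM converges to a solution of SVI when the $f_i$ are monotone and Lipschitz continuous and condition (3.3) below holds. Its proof passes through three lemmas and a contraction theorem. These establish a perturbed variational inequality for the predictor, a lower estimate obtained from a weighted Young inequality, and a Lipschitz estimate that keeps the step size away from zero.

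The closest alternative we know is the general theory of projections onto separating half-spaces, as developed by Solodov and Svaiter [13], Giselsson [7], and Bùi and Combettes [1]; see [4] for a survey. To use it, one must first recognize ProjSM as such a scheme and verify the hypotheses. The proof then continues with an abstract convergence theorem for maximally monotone operators. Remark 4.3 compares the routes.

In this paper, we give a direct proof that is shorter than both. We work with the intermediate multiplier $\widehat\lambda^k$ in place of the predicted multiplier $\widetilde\lambda^k$. The perturbation term of [10] then disappears, and the two inequalities we need take a few lines each. Continuity at a cluster point replaces the whole analysis of the step size.

The general techniques are not ours. The Fejér argument is classical and is also used in [10]. Replacing a Lipschitz estimate by boundedness of the search directions is familiar from hyperplane projection methods such as [12]. The constant $1/4$ in our condition (3.4) has a precedent in the corrected primal-dual methods of He and Yuan [11]. Our contribution is the reduction of the theorem to the computation in Section 4, together with the weaker hypotheses and the examples that come with it.

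Section 2 lists the assumptions, and Section 3 recalls the method. Section 4 contains the proof, followed by a discussion of line searches and sharpness. Section 5 revisits two applications, and Section 6 concludes.

## 2. Preliminaries

For a symmetric positive definite matrix $G$, write $\|u\|_G^2:=\langle u,Gu\rangle$. The Euclidean projection $P_C$ onto a nonempty closed convex set $C$ is continuous and satisfies

$$\langle P_C(v)-y,\ v-P_C(v)\rangle\ge0,\quad\forall y\in C. \tag{2.1}$$

We make two standing assumptions.

- **(A1)** Each $f_i$ is continuous on $\mathbb R^{n_i}$ and monotone on $\mathcal X_i$, that is, $\langle y-z,f_i(y)-f_i(z)\rangle\ge0$ for all $y,z\in\mathcal X_i$.
- **(A2)** SVI has a solution.

Both are needed to state the theorem of [10] or are implied by its hypotheses. The method evaluates $f_i$ at points that may lie outside $\mathcal X_i$, so $f_i$ must be defined there. (If $f_i$ is given only on $\mathcal X_i$ and the iterates stay in that set, use $f_i\circ P_{\mathcal X_i}$.) Assumption (A2) is the starting point of the proof in [10] and is necessary for its conclusion.

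## 3. The algorithm

Fix $\gamma\in(0,2)$, $\nu\in(0,1)$, $\beta>0$ and $r_1,\dots,r_m>0$, and put

$$R:=\operatorname{diag}(r_1I_{n_1},\dots,r_mI_{n_m}),\qquad M:=\operatorname{diag}(R,\beta^{-1}I_l).$$

Let $G$ be either $M$ or $I$, and let $u^0=(x^0,\lambda^0)\in\mathbb R^{n+l}$ be arbitrary.

**(Prediction step).** From $u^k=(x^k,\lambda^k)$, compute $\widetilde u^k=(\widetilde x^k,\widetilde\lambda^k)$ by

$$\begin{aligned}
\widehat\lambda^k&:=\lambda^k-\beta(Ax^k-b),\\
\widetilde x_i^k&:=P_{\mathcal X_i}\Big(x_i^k-\tfrac1{r_i}\big(f_i(x_i^k)-A_i^\top\widehat\lambda^k\big)\Big),\quad i=1,\dots,m,\\
\widetilde\lambda^k&:=\lambda^k-\beta(A\widetilde x^k-b).
\end{aligned}\tag{3.1}$$

**(Correction step).** Compute

$$\begin{aligned}
g^k&:=M(u^k-\widetilde u^k)-\big(F(x^k)-F(\widetilde x^k),\,0\big),\qquad d^k:=G^{-1}g^k,\\
\varphi_k&:=\langle u^k-\widetilde u^k,g^k\rangle+\langle\lambda^k-\widetilde\lambda^k,A(x^k-\widetilde x^k)\rangle,\\
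u^{k+1}&:=u^k-\gamma\alpha_kd^k,\qquad \alpha_k:=\varphi_k/\|d^k\|_G^2 .
\end{aligned}\tag{3.2}$$

The choices $G=M$ and $G=I$ give Correction steps I and II of [10], respectively. If $d^k=0$, we set $\alpha_k:=0$.

Denote the two residuals by

$$e^k:=x^k-\widetilde x^k,\qquad q^k:=A\widetilde x^k-b.$$

The condition imposed in [10] is that, at every iteration,

$$\nu r_i\|e_i^k\|^2\ge\frac{m+2}4\beta\|A_ie_i^k\|^2+\langle e_i^k,f_i(x_i^k)-f_i(\widetilde x_i^k)\rangle,\quad i=1,\dots,m. \tag{3.3}$$

**Remark 3.1.** Since $\|Ae\|^2\le m\sum_i\|A_ie_i\|^2$, summing (3.3) over $i$ gives

$$\nu\|e^k\|_R^2\ge\frac\beta4\|Ae^k\|^2+\langle e^k,F(x^k)-F(\widetilde x^k)\rangle. \tag{3.4}$$

Only this weaker condition will be used.

## 4. Convergence analysis

**Lemma 4.1.** *Assume* (A1) *and* (3.4), *and let $u^*$ solve* SVI. *Then*

$$\varphi_k\ge(1-\nu)\|e^k\|_R^2+\beta\big\|q^k+\tfrac12Ae^k\big\|^2, \tag{4.1}$$

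$$\langle u^k-u^*,g^k\rangle\ge\varphi_k. \tag{4.2}$$

*Proof.* Drop the index $k$ and put $s:=Re-F(x)+F(\widetilde x)$. By (3.1), $\lambda-\widetilde\lambda=\beta q$ and $\lambda-\widehat\lambda=\beta(q+Ae)$. Hence

$$g=(s,q),\qquad \varphi=\langle e,s\rangle+\beta\langle q+Ae,q\rangle=\langle e,s\rangle+\langle\lambda-\widehat\lambda,q\rangle. \tag{4.3}$$

Condition (3.4) says that $\langle e,s\rangle\ge(1-\nu)\|e\|_R^2+\frac\beta4\|Ae\|^2$. Adding $\beta\langle q+Ae,q\rangle$ completes the square and gives (4.1).

Next, (2.1) applied to each block of (3.1) gives

$$\langle\widetilde x-y,\ Re-F(x)+A^\top\widehat\lambda\rangle\ge0,\quad\forall y\in\mathcal X. \tag{4.4}$$

Put $z:=\widetilde x-x^*$, so that $q=Az$. By (4.3),

$$\begin{aligned}
\langle u-u^*,g\rangle-\varphi&=\langle z,s\rangle+\langle\widehat\lambda-\lambda^*,Az\rangle\\
&=\langle z,Re-F(x)+A^\top\widehat\lambda\rangle+\langle z,F(\widetilde x)-F(x^*)\rangle+\langle z,F(x^*)-A^\top\lambda^*\rangle .
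\end{aligned}$$

The three terms are nonnegative by (4.4), monotonicity and (1.2), respectively. □

**Theorem 4.2.** *Assume* (A1) *and* (A2). *Let $\gamma\in(0,2)$, $\nu\in(0,1)$, $\beta>0$ and $r_1,\dots,r_m>0$ be fixed, and suppose that* (3.3), *or merely* (3.4), *holds at every iteration. Then, with either correction step, the sequence $\{u^k\}$ generated by* ProjSM *converges to a solution of* SVI.

*Proof.* We have $\alpha_k\ge0$ by (4.1). Also $\varphi_k=\alpha_k\|d^k\|_G^2$, and (4.3) shows that this remains true when $d^k=0$. For any solution $u^*$, expanding the square and using (4.2) gives

$$\|u^{k+1}-u^*\|_G^2\le\|u^k-u^*\|_G^2-\gamma(2-\gamma)\alpha_k\varphi_k. \tag{4.5}$$

Thus $\{u^k\}$ is bounded and $\alpha_k\varphi_k\to0$.

Take a subsequence converging to some $u^\infty$. The quantities $\widehat\lambda,\widetilde x,e,q,d,\varphi$ are continuous functions of $u$, so along this subsequence they converge to their values at $u^\infty$. Then

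$$\varphi_k^2=(\alpha_k\varphi_k)\,\|d^k\|_G^2$$

gives $\varphi_\infty=0$, and passing to the limit in (4.1) gives $e^\infty=0$ and $q^\infty=0$. Hence $x^\infty=\widetilde x^\infty\in\mathcal X$, $Ax^\infty=b$ and $\widehat\lambda^\infty=\lambda^\infty$. Inequality (4.4) at $u^\infty$ is now the inequality in (1.2), so $u^\infty$ solves SVI.

By (4.5) with $u^*=u^\infty$, the sequence $\|u^k-u^\infty\|_G$ is nonincreasing. It tends to zero along a subsequence, so it tends to zero. □

This completes the proof of [10, Theorem 4.6]. Nothing below is needed for it.

**Remark 4.3.** Inequalities (4.1) and (4.2) do the work of Lemmas 4.2 and 4.1 of [10], without Young's inequality or the perturbation term involving $A^\top A$. Lemma 4.3 of [10], on the step size, has no counterpart here. Neither do the constants $c$, $C$, $\alpha_{\min}$ or the Lipschitz constants.

By (4.3), $\varphi=\langle u-w,g\rangle$ with $w:=(\widetilde x,\widehat\lambda)$. So the correction is a relaxed projection onto the half-space $\{v\mid\langle v-w,g\rangle\le0\}$, and $g=Ku-Kw$ for the kernel

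$$K(x,\lambda):=(Rx-F(x),\ \beta^{-1}\lambda-Ax).$$

This is the link with [1, 7]. A proof through those papers needs the computations of Lemma 4.1 to establish the link. It then also needs maximal monotonicity, closedness of the graph, and an estimate forcing $g^k\to0$. Moreover, [7, Theorem 2] assumes that $K$ is globally strongly monotone and Lipschitz continuous, and [1, Theorem 4.2] assumes that $K$ is monotone. Condition (3.3) concerns only the pairs $(x^k,\widetilde x^k)$ actually visited and does not supply these hypotheses.

The analysis in [10] uses a single matrix $M$, but Remark 3.2 there also mentions choosing $r_i$ by a line search. The proof above covers two such rules.

**Corollary 4.4.** *Assume* (A1) *and* (A2), *and fix $\gamma,\nu,\beta$ as in Theorem* 4.2. *Then $\{u^k\}$ converges to a solution of* SVI *in each of the following cases.*

(a) *Each $f_i$ is $L_i$-Lipschitz on $\mathbb R^{n_i}$, and $r_i$ changes only as follows: while the $i$-th inequality in* (3.3) *fails, $r_i$ is multiplied by a fixed $\mu>1$ and the predictor is recomputed.*

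(b) *$G=I$, the parameters $r_i^k$ vary in a compact subinterval of $(0,\infty)$, and* (3.4) *holds at every iteration.*

*Proof.* (a) The $i$-th inequality holds whenever $\nu r_i\ge L_i+\frac{m+2}4\beta\|A_i\|^2$. So the parameters change finitely often, and Theorem 4.2 applies to a tail of the sequence.

(b) Lemma 4.1 concerns a single iteration, and the norm in (4.5) does not depend on the $r_i^k$. Repeat the proof of Theorem 4.2 with a subsequence along which the $r_i^k$ also converge, using joint continuity in $u$ and the $r_i$. □

**Example 4.5.** Take $m=n=l=1$, $\mathcal X=\mathbb R$, $F=0$, $A=\beta=1$ and $b=0$. The only solution is $(0,0)$. With $r:=r_1$ and $G=M$,

$$e=\frac{x-\lambda}r,\qquad q=x-e,\qquad d=(e,q),\qquad \alpha=\frac{re^2+xq}{re^2+q^2}.$$

(a) *The constant $1/4$ in* (3.4) *cannot be lowered.* Let $r=1/4$. With any $\kappa<1/4$ in place of $1/4$, condition (3.4) holds for every $\nu\in(0,1)$ with $\nu\ge4\kappa$. At $u=(2,1)$ we find $d=(4,-2)$ and $\alpha=0$, so the method stays at a point that is not a solution.

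(b) *With Correction step I, the parameters cannot vary freely.* Let $\gamma=19/10$ and $\nu=5/6$, and let $r$ alternate between $5/2$ and $9/10$, with $M$ updated accordingly. Both values satisfy (3.3). Starting from $u^0=(1,0)$, we obtain

$$d^0=(\tfrac25,\tfrac35),\qquad\alpha_0=\tfrac{25}{19},\qquad u^1=(0,-\tfrac32),$$

$$d^1=(\tfrac53,-\tfrac53),\qquad\alpha_1=\tfrac9{19},\qquad u^2=(-\tfrac32,0).$$

Each step commutes with multiplication by a nonzero scalar, so $u^{2j}=(-3/2)^ju^0$ diverges. Some restriction on the variation of $M$ is therefore necessary; see [5] for the general theory of variable metrics.

## 5. Applications

Condition (3.4) enlarges the admissible parameters in the two models considered in [10].

### 5.1. Generalized split equality problem

The task is to find $x\in\mathcal X$ with $Ax=b$, so $F=0$. If such an $x$ exists, then $(x,0)$ solves SVI. Condition (3.4) holds for some $\nu\in(0,1)$ whenever $R-\frac\beta4A^\top A$ is positive definite. Thus, for a feasible problem, ProjSM converges if

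$$r_i>\frac m4\beta\|A_i\|^2,\quad i=1,\dots,m.$$

The corresponding bound in [10] has $m+2$ in place of $m$.

### 5.2. Network resource allocation problem

The task is to maximize $\sum_i\theta_i$ over $\bigcap_i\mathcal X_i$, where $m\ge2$ and each $\theta_i$ is concave with an $L_i$-Lipschitz gradient on the whole space. As in [10], take $f_i:=-\nabla\theta_i$, $b:=0$ and

$$Ax:=(x_1-x_2,\ x_2-x_3,\ \dots,\ x_m-x_1).$$

Since $\|Ae\|\le2\|e\|$, condition (3.4) holds with $\nu:=\max_i(L_i+\beta)/r_i$ whenever

$$r_i>L_i+\beta,\quad i=1,\dots,m.$$

Under (A2), ProjSM then converges, and by concavity the common value of the blocks $x_i^\infty$ is a maximizer. This bound does not depend on $m$, whereas the a priori bound of [10, Remark 3.2] is $\nu r_i\ge L_i+\frac{m+2}2\beta$.

## 6. Conclusions

The convergence of ProjSM follows from formula (4.3), which yields the two inequalities of Lemma 4.1, and from continuity at a cluster point. For a solvable SVI and fixed parameters, this proves the theorem of He and Xu for both correction steps, with continuity in place of Lipschitz continuity and (3.4) in place of (3.3). The argument uses finite dimensionality, as does the original, and it gives no rate of convergence.
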